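# The Exact Error Floor for Inverse Problems with a Generative Prior and a Projection Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected gradient descent (PGD) over the range of a generative network converges linearly, but only down to an error floor. Shah, Hyder, Asif and Hegde bound this floor by $O(\gamma\Delta+\varepsilon)$. Here $\gamma$ bounds the gradient at the minimizer, $\Delta$ is the diameter of the range, and $\varepsilon$ is the error of the projection oracle. We determine, with its exact constant, the best floor that any efficient algorithm can reach under the same assumptions. For exact projections and restricted convexity and smoothness constants $\alpha<\beta<2\alpha$, it equals
$$(\beta-\alpha)\min\Big\{\frac{\gamma^2}{(2\alpha-\beta)^2},\ \frac{\Delta^2}{2}\Big\}.$$
An averaged variant of PGD attains this value. Going below it by any fixed fraction takes exponentially many oracle calls. It is also NP-hard under randomized reductions, even for explicit ReLU generators with polynomial-time projections. PGD itself misses the optimal floor for every choice of step sizes. No method converges to that floor linearly: the optimal rate is $\Theta(1/T)$.

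## 1 Introduction

### 1.1 Motivation

A generative network $G:\mathbb R^k\to\mathbb R^n$ turns an inverse problem into the constrained problem
$$\min F(x)\quad\text{s.t.}\quad x\in S=\mathrm{Range}(G),$$
where the loss $F$ measures disagreement with the observations. Shah, Hyder, Asif and Hegde [1], building on [2, 3], analyze PGD for this problem under four assumptions:

- The loss is $\alpha$-strongly convex and $\beta$-smooth on $S$, with $\beta<2\alpha$.
- An oracle projects onto $S$ with additive error $\varepsilon$.
- The gradient at the minimizer $x^*$ has norm at most $\gamma$.
- The diameter of $S$ is at most $\Delta$.

The proof of their Theorem 2 shows that $F(x_t)-F(x^*)$ decreases linearly down to
$$\frac{(\beta-\alpha)\gamma\Delta+\alpha\beta\varepsilon/2}{2\alpha-\beta}.\tag{1}$$
They then assume $\gamma\Delta=O(\varepsilon)$, which makes this floor $O(\varepsilon)$.

Noise and model error typically make $\gamma$ positive, and then the floor decides how good the final estimate is. We ask how much of (1) comes from the analysis, how much from PGD, and how much from the problem itself.

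### 1.2 Contributions

Write $c=\beta-\alpha$ and $\lambda=2\alpha-\beta$, and define
$$h=\frac{\gamma+\sqrt{\gamma^2+4c\lambda\varepsilon}}{2\lambda},\qquad E_\Delta=c\,\min\Big\{h^2+\varepsilon,\ \frac{\Delta^2}{2}\Big\}+\frac{\alpha\varepsilon}{2}.\tag{2}$$
We prove that **$E_\Delta$ is the optimal floor for the objective**, provided $\Delta^2\ge 2\alpha\varepsilon/\lambda$. This proviso always holds for exact projections. When the diameter is not the binding term in (2), **$h$ is the optimal reconstruction error**.

First, we show that PGD with running averages of its iterates and gradients reaches $(1+O(1/T))E_\Delta$ in $T$ steps, after a linearly convergent warm-up. With other parameters it reaches reconstruction error $h$. Neither bound depends on the dimension (**Contribution I**).

Second, we show that improving either value by a fixed fraction takes $e^{\Omega(k)}$ calls to the oracle and the generator. This holds for a known least-squares loss and ReLU generators of constant depth (**Contribution II**).

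Third, we show that the same values are optimal for polynomial-time algorithms that can read the weights, unless $\mathrm{NP}=\mathrm{RP}$. The hard generators come with polynomial-time projectors (**Contribution III**).

Fourth, we show that PGD can stall at twice the optimal floor with step size $1/\beta$, and at $3/2$ times the floor with arbitrary step sizes. We also show that no algorithm can improve the rate $1/T$ (**Contribution IV**).

These results account for each term of (1). As $\gamma\to0$, the value $E_\Delta$ tends to $\alpha\beta\varepsilon/(2\lambda)$, so the oracle term in (1) is optimal, including its constant. The term $\gamma\Delta$ is not: for $\varepsilon=0$ it has the right order only when $\Delta\asymp\gamma/\lambda$. For fixed $\alpha<\beta<2\alpha$, accuracy $O(\varepsilon)$ can be guaranteed efficiently exactly when $\min\{\gamma,\Delta\}^2=O(\varepsilon)$.

### 1.3 Techniques

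One configuration explains both the algorithm and the lower bounds. Take many nearly orthogonal points at squared distance $h^2+\varepsilon$ from their mean. Place $x^*$ at distance $h$ from that mean, in an unknown orthogonal direction. An $\varepsilon$-approximate oracle then has no need to reveal $x^*$. Restricted convexity and smoothness permit this configuration only when $\lambda h^2\le\gamma h+c\varepsilon$, which is the origin of (2).

The algorithm shows that no configuration is worse. It maintains a distribution on past iterates, and the analysis uses their mean loss minus a multiple of their variance as a potential.

For the lower bounds, the configuration must become the connected range of a network. A straight segment to $x^*$ would pass close to the mean, where the oracle would expose it. We use a path along a sphere instead, and add two small polytopes that keep distant queries from reaching that path.

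## 2 Background and Related Work

### 2.1 Projected gradient methods

Generative priors for compressed sensing were studied by Bora et al. [4], and PGD for these priors in [1–3]. For hard thresholding, and for PGD on other nonconvex sets, reconstruction errors proportional to the noise are known without a diameter assumption [5–8]. We therefore do not claim the order $\gamma^2$ in Corollary 1 below as new. To our knowledge, the exact floor, an algorithm attaining it, and matching lower bounds against all algorithms are new.

### 2.2 Lower bounds

The closest optimality results concern fixed families of iterations. Liu and Barber [9] characterize the worst case of iterative thresholding. Traonmilin, Aujol and Guennec [10] optimize the projection within generalized PGD, and [11] studies the stability of that scheme. The recent work [12] proves polynomial lower bounds on the number of projections in general nonconvex constrained optimization.

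For generative priors, [13, 14] bound the number of measurements. The papers [15, 16] show that inverting a ReLU network, and hence projecting onto its range, is hard. Our hardness result applies when projection is easy.

### 2.3 Borrowed tools

Averaging a fixed-point iteration goes back to Mann [17], and minimizing an average of local models is the idea behind Nesterov's dual averaging [18]. Hiding a direction from an oracle follows Nemirovski and Yudin [19]. We use four published results.

**Fact 1.** For every $D$ there is $Z\in\mathbb R^{D\times J}$, with $J=O(D)$, such that $\frac12\|\xi\|\le\|Z^T\xi\|_1\le\|\xi\|$ for all $\xi$ [20]. A rational such $Z$ with $J=O(D^2)$ can be built in polynomial time from 4-wise independent signs [21, 22]. Equivalently, $Z[-1,1]^J$ lies between the centered balls of radii $1/2$ and $1$.

**Fact 2** [23]. Given $m$ distinct points of $\mathbb F_Q^2$, all polynomials of degree at most $\ell$ passing through more than $\sqrt{\ell m}$ of them can be listed in time polynomial in $m$ and $Q$.

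**Fact 3** [24]. Suppose a randomized polynomial-time algorithm finds, with probability at least $1/2$, the solution of every Boolean formula that has exactly one. Then $\mathrm{NP}=\mathrm{RP}$.

**Fact 4** [25]. Rational convex quadratic programs can be solved exactly in polynomial time.

## 3 Main Algorithms and Analysis

Norms without a subscript are Euclidean. Fix $0<\alpha<\beta<2\alpha$, $\gamma>0$, $\varepsilon\ge0$ and $\Delta\in(0,\infty]$.

**Definition 1 (Admissible instance).** An admissible instance consists of a generator with compact range $S$, a continuously differentiable loss $F$, a minimizer $x^*$ of $F$ on $S$, and a map $P_G:\mathbb R^n\to S$. We require $\|\nabla F(x^*)\|\le\gamma$ and $\operatorname{diam}S\le\Delta$. We also require, for all $x,x'\in S$ and $w\in\mathbb R^n$,
$$\tfrac\alpha2\|x'-x\|^2\le F(x')-F(x)-\langle\nabla F(x),x'-x\rangle\le\tfrac\beta2\|x'-x\|^2,\tag{RSC/RSS}$$
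$$\|w-P_G(w)\|^2\le\|w-x\|^2+\varepsilon .$$

We write $e(x)=F(x)-F(x^*)$ and
$$\nu=\gamma/h,\qquad W=h^2+\varepsilon,\qquad E=E_\infty=cW+\alpha\varepsilon/2 .$$
Note that $\alpha=c+\lambda$ and $\beta=2c+\lambda$. The equation $\lambda h^2=\gamma h+c\varepsilon$ gives
$$0<\nu\le\lambda,\qquad(\alpha-\nu)h^2=cW,\qquad E=\tfrac\beta2W-\tfrac\nu2h^2=\tfrac\alpha2(W+h^2)-\nu h^2.\tag{3}$$

### 3.1 Contribution I: Reaching the floor

#### 3.1.1 Algorithm

> **Algorithm 1: Averaged $\varepsilon$-PGD**
>
> **Inputs:** $x_0\in S$, $L>0$, weights $\theta_1,\dots,\theta_T$.
>
> 1. Set $\bar x_0\leftarrow x_0$ and $\bar g_0\leftarrow\nabla F(x_0)$.
> 2. For $t=0,\dots,T-1$:
>    - $x_{t+1}\leftarrow P_G(\bar x_t-\bar g_t/L)$
>    - $\bar x_{t+1}\leftarrow(1-\theta_{t+1})\bar x_t+\theta_{t+1}x_{t+1}$
>    - $\bar g_{t+1}\leftarrow(1-\theta_{t+1})\bar g_t+\theta_{t+1}\nabla F(x_{t+1})$

Each step uses one gradient and one projection. The choice $\theta_t=1$, $L=\beta$ gives the iteration of [1].

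#### 3.1.2 Analysis

Let $\mu$ be a finitely supported distribution on $S$. Let $\bar x,\bar g,\bar e$ be the $\mu$-averages of $x,\nabla F(x),e(x)$. Put $V=\int\|x-\bar x\|^2d\mu$ and $H=\|\bar x-x^*\|$.

**Lemma 1.** *Let $L>0$, $x^+=P_G(\bar x-\bar g/L)$ and $d=\|x^+-\bar x\|$. Then*
$$e(x^+)\le\tfrac{\beta-L}2(V+d^2)+\tfrac{L-\alpha}2(V+H^2)+\tfrac L2\varepsilon,\tag{4}$$
$$\bar e\ge\tfrac\alpha2(V+H^2)-\gamma H.\tag{5}$$

**Proof.** Define
$$m(z)=\int\Big[F(x)+\langle\nabla F(x),z-x\rangle+\tfrac L2\|z-x\|^2\Big]d\mu(x).$$
Up to a constant, $m(z)$ equals $\frac L2\|z-\bar x+\bar g/L\|^2$. Hence $m(x^+)\le m(x^*)+L\varepsilon/2$. RSS and RSC give, respectively,
$$m(x^+)\ge F(x^+)-\tfrac{\beta-L}2(V+d^2),\qquad m(x^*)\le F(x^*)+\tfrac{L-\alpha}2(V+H^2).$$
This proves (4). For (5), average $e(x)\ge\langle\nabla F(x^*),x-x^*\rangle+\frac\alpha2\|x-x^*\|^2$ over $\mu$, and then apply Cauchy–Schwarz. $\square$

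**Corollary 1.** *Let $x\in S$. A PGD step of size $1/\alpha$ from $x$ gives $e(x^+)\le c\Delta^2/2+\alpha\varepsilon/2$. A step of size $1/\beta$ gives*
$$e(x^+)-2E\le(1-\lambda/\beta)\,(e(x)-2E).$$

**Proof.** Take $\mu$ to be the point mass at $x$. The first claim is (4) with $L=\alpha$.

For the second, use $\gamma H\le\nu h^2+\nu H^2/4$ and $2\alpha-\nu\ge\beta$ in (5). This gives $\frac\beta4H^2\le e(x)+\nu h^2$. By (4) and (3),
$$e(x^+)\le\tfrac{2c}\beta\big(e(x)+\nu h^2\big)+\tfrac\beta2\varepsilon=\tfrac{2c}\beta\big(e(x)-2E\big)+2cW+\tfrac\beta2\varepsilon .$$
The last two terms add up to at most $2E$, and $2c/\beta=1-\lambda/\beta$. $\square$

So one step attains the diameter branch of (2), and plain PGD comes within a factor of two of the other branch. We now remove that factor.

Let $q\in(0,1)$ solve
$$q(\alpha-\nu)+\frac{q\nu}{1+q}=c .$$
On $[0,1]$ the left side increases from $0$ and is at least $q(\alpha-\nu/2)\ge q\beta/2$. Thus $q$ exists, and $s:=1-q\ge\lambda/\beta$. Set
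$$L=\alpha+q(\alpha-\nu),\qquad t_0=\frac{16}{s^2},\qquad\theta_t=\frac4{s(t+t_0)}\quad(t\ge0).\tag{6}$$
When $\varepsilon=0$ we have $\nu=\lambda$, so these parameters depend only on $\alpha$ and $\beta$.

**Theorem 1.** *Run Algorithm 1 with the parameters (6). Let $\hat x$ have the smallest loss among $x_0,\dots,x_T$ and $P_G(\bar x_T-\bar g_T/\beta)$. Then*
$$e(\hat x)\le E+\frac{24\beta^2}{\lambda^2T}\max\{e(x_0),2E\}.$$

**Proof.** *Step 1: centering.* In (5), use $\gamma H\le\frac\nu2(h^2+H^2)$ and subtract the last expression in (3). This gives
$$\bar e-E\ge\tfrac\alpha2(V-W)+\tfrac{\alpha-\nu}2(H^2-h^2).\tag{7}$$
For every $L'$ we have $E=(\beta-L')W+\frac{L'-\alpha}2(W+h^2)+\frac{L'}2\varepsilon$. Subtract this from (4) and apply (7). For a step with parameter $L'\ge\alpha$ we obtain
$$e(x^+)-E\le\tfrac{\beta-L'}2(V+d^2-2W)+\tfrac{L'-\alpha}{\alpha-\nu}\Big(\bar e-E-\tfrac\nu2(V-W)\Big).\tag{8}$$
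Put $b=\frac{\beta-L}2=\frac{q\nu}{2(1+q)}$. Then $2b\le c$ and $4b\le\nu\le\lambda$, so $6b\le\alpha$. For $L'=L$, inequality (8) reads
$$e(x^+)-E\le q(\bar e-E)+b(d^2-qV-sW).\tag{9}$$

*Step 2: the potential.* The averages in Algorithm 1 belong to the distributions $\mu_0=\delta_{x_0}$ and $\mu_{t+1}=(1-\theta)\mu_t+\theta\delta_{x_{t+1}}$, where $\theta=\theta_{t+1}$. Their variances satisfy
$$V_{t+1}=(1-\theta)(V_t+\theta d_t^2).\tag{10}$$
Define
$$U_t=\frac{V_t}{1-\theta_t},\qquad\Psi_t=\bar e_t-E-b(U_t-W).$$
Since $\theta d_t^2=U_{t+1}-V_t$, inequality (9) gives
$$\bar e_{t+1}-E\le(1-s\theta)(\bar e_t-E)+b\big(U_{t+1}-(1+q\theta)V_t-s\theta W\big).$$
Rearranging, and using $\theta_t-\theta=\frac s4\theta\theta_t$, we get
$$\Psi_{t+1}\le(1-s\theta)\Psi_t+(\theta_t-\theta+q\theta\theta_t)\,bU_t\le(1-s\theta)\Psi_t+\theta\theta_t\,bU_t.\tag{11}$$

*Step 3: bounding the variance.* We claim that $3b(V_t-W)\le\bar e_t$. This is clear if $V_t\le W$. Otherwise, (7) and (3) give
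$$3b(V_t-W)\le\tfrac\alpha2(V_t-W)\le\bar e_t-E+\tfrac12cW\le\bar e_t .$$
Substitute $\bar e_t=\Psi_t+E+bU_t-bW$. We have $2bW\le E$, and $3V_t\ge2U_t$ because $\theta_t\le s/4\le1/4$. Therefore
$$bU_t\le\Psi_t+2E.\tag{12}$$

*Step 4: summing.* Put $\Psi_t^+=\max\{\Psi_t,0\}$ and $j=t+t_0$. Inequalities (11) and (12) give $\Psi_{t+1}^+\le(1-s\theta/2)\Psi_t^++2\theta\theta_tE$. Equivalently,
$$j(j+1)\Psi_{t+1}^+\le(j-1)j\,\Psi_t^++2t_0E .$$
Let $B=\max\{e(x_0),2E\}$. Since $\Psi_0=e(x_0)-E+bW\le B$, summation gives $\Psi_T^+\le t_0B/(T+t_0)$. Using (12) again,
$$\bar e_T-E-b(V_T-W)=\Psi_T+\theta_TbU_T\le\frac{t_0B}{T+t_0}+2\theta_TB\le\frac{24B}{s^2T}.$$

Since $0\le b\le\nu/2$, the left side is a convex combination of $\bar e_T-E$ and $\bar e_T-E-\frac\nu2(V_T-W)$. One of these two quantities is therefore at most $24B/(s^2T)$.

If it is the first, some iterate satisfies the theorem. If it is the second, apply (8) with $L'=\beta$. The coefficient $c/(\alpha-\nu)$ is at most $1$, so the extra projection satisfies the theorem. $\square$

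By Corollary 1, a logarithmic number of plain PGD steps brings $e(x_0)$ below $3E$. Theorem 1, together with one step of size $1/\alpha$, then gives error $(1+O(1/T))E_\Delta$.

For reconstruction we use a different step size and return an average.

**Theorem 2.** *Run Algorithm 1 with a constant weight $\theta\in(0,1)$ and $L=2c+\theta\lambda$. Then $\hat x=\frac1T\sum_{t<T}\bar x_t$ satisfies*
$$(1-\theta)\|\hat x-x^*\|^2\le h^2+\theta\varepsilon+\frac{2e(x_0)+\gamma^2/\alpha}{\lambda\theta T}.$$
*In particular, $\theta=T^{-1/2}$ gives $\|\hat x-x^*\|\le h+O(T^{-1/2})$.*

**Proof.** Here $\beta-L=(1-\theta)\lambda$ and $\alpha-L/2=(1-\theta/2)\lambda$. Subtracting (5) from (4) gives
$$e(x_{t+1})-\bar e_t\le\tfrac\lambda2\big((1-\theta)d_t^2-V_t\big)-(1-\tfrac\theta2)\lambda H_t^2+\gamma H_t+\tfrac L2\varepsilon .$$
Let $\Phi_t=\bar e_t-\frac\lambda2V_t$. By (10), the last inequality says
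$$(1-\tfrac\theta2)\lambda H_t^2-\gamma H_t-\tfrac L2\varepsilon\le(\Phi_t-\Phi_{t+1})/\theta .$$
We have $\Phi_0=e(x_0)$, and (5) gives $\Phi_T\ge-\gamma^2/(2\alpha)$. Let $\bar H=\frac1T\sum_{t<T}H_t$, so that $\|\hat x-x^*\|\le\bar H$. Summation and Jensen's inequality give
$$\lambda\bar H^2-\gamma\bar H-c\varepsilon\le\tfrac{\theta\lambda}2(\bar H^2+\varepsilon)+\frac{e(x_0)+\gamma^2/(2\alpha)}{\theta T}.$$
We may assume $\bar H\ge h$. Since $\gamma\bar H\le\frac\nu2(h^2+\bar H^2)$ and $c\varepsilon=(\lambda-\nu)h^2$, the left side is at least
$$(\lambda-\tfrac\nu2)(\bar H^2-h^2)\ge\tfrac\lambda2(\bar H^2-h^2).$$
Rearranging proves the theorem. $\square$

### 3.2 Contribution II: An exponential oracle lower bound

In Sections 3.2 and 3.3 we assume $\Delta^2\ge2\alpha\varepsilon/\lambda$ and fix $\delta\in(0,1)$.

**Definition 2 (Beating the floor).** A point $\hat x$ *beats the floor* if at least one of the following holds:

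- $\hat x\in S$ and $e(\hat x)\le(1-\delta)E_\Delta$;
- $\Delta^2\ge2W$ and $\|\hat x-x^*\|\le(1-\delta)h$.

**Theorem 3.** *There is $c_0>0$, depending only on the fixed parameters, with the following property. For all large $k$ there are a least-squares loss and a finite family of admissible instances with that loss. Their generators are ReLU networks with $k$ inputs, constant depth and width $O(k)$.*

*Consider any randomized algorithm that knows the loss and makes $T$ queries to $P_G$, to $G$, or to derivatives of $G$. On a uniformly random instance of the family, it beats the floor with probability at most $6(T+1)e^{-c_0k}$.*

#### 3.2.1 Construction

Let $N$ be a large constant and $D$ a dimension. Write points as
$$x=(p,a,b)\in\mathbb R^N\times\mathbb R^{2D}\times\mathbb R^{2D},\qquad u=(p,a).$$
We need three ingredients.

- The simplex vertices $s_i=\mathbf e_i-\frac1N\mathbf 1\in\mathbb R^N$. They sum to zero and have $\|s_i\|^2=1-1/N$.
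- A polygonal path $K\subset[0,1]^2$ from $(1,0)$ to $(0,1)$ whose points have squared norm in $[1,1+1/N]$. We take it to be circumscribed about the quarter circle, with rational vertices.
- The polytope $\mathcal Z=\frac1NZ[-1,1]^J\subset\mathbb R^{2D}$ from Fact 1. It lies between the balls of radii $1/(2N)$ and $1/N$.

The *visible set* $S^0$ is the union of the path
$$\{(\kappa_1s_i+\kappa_2s_{i+1},0,0):\ \kappa\in K,\ 1\le i<N\}$$
and the two polytopes
$$\mathcal D_1=\{(s_1,\xi,\xi):\xi\in\mathcal Z\},\qquad\mathcal D_N=\{(s_N,\xi,0):\xi\in\mathcal Z\}.$$

For a unit vector $v\in\mathbb R^D$, put $v_1=(v,0)$ and $v_2=(0,v)$. The *hidden path* $\Gamma_v$ has two parts. The first is
$$\Gamma'=\{(\kappa_1s_N,\kappa_2v_1,0):\kappa\in K\}.$$
The second, $\Gamma''$, is a piecewise linear interpolant of Viviani's curve
$$\phi\mapsto\big(0,\ \cos^2\!\phi\;v_1+\sin\phi\cos\phi\;v_2,\ \sin\phi\;v_1\big),\qquad0\le\phi\le\pi/2 .$$
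This curve runs on the unit sphere from $(0,v_1,0)$ to $(0,0,v_1)$. Any two of its points satisfy
$$\|b-b'\|=|\sin\phi-\sin\phi'|\le\sin|\phi-\phi'|=\|a-a'\|,\qquad\|a-a'\|\ge\tfrac2\pi|\phi-\phi'|.$$
The interpolation error and its Lipschitz constant tend to zero with the mesh size. We can therefore choose a mesh, depending only on $N$ and with rational sines and cosines, such that
$$\|b-b'\|\le(1+\tfrac1N)\|a-a'\|\quad\text{and}\quad\|x\|^2\ge1-\tfrac1{2N}\qquad\text{on }\Gamma''.\tag{13}$$

Set $S_v=S^0\cup\Gamma_v$ and $\tau=1/(6N^2)$. We say that $w=(w_p,w_a,w_b)$ *misses* $v$ if
$$|\langle w_a,v_1\rangle|\le\tau\|w_a\|,\qquad|\langle w_a,v_2\rangle|\le\tau\|w_a\|,\qquad|\langle w_b,v_1\rangle|\le\tau\|w_b\|.$$
Rescaling the three blocks does not affect this property.

#### 3.2.2 Analysis

Below, $o(1)$ refers to $N\to\infty$ and is uniform in $D$ and $v$.

**Lemma 2.**

1. *The diameter of $S_v$ is at most $\sqrt2+o(1)$. On $S^0$ we have $\|p\|\ge1-o(1)$. On $\Gamma_v$ we have $\|x\|\ge1-o(1)$ and $b\in[0,1]v_1$.*
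2. *Any two points of $S_v$ satisfy $\|b-b'\|\le(1+o(1))\|u-u'\|$.*
3. *If $w$ misses $v$, then $\operatorname{dist}(w,S^0)\le\operatorname{dist}(w,\Gamma_v)$.*

**Proof.** *Part 1.* Replace each $s_i$ by $\mathbf e_i$ and each $\xi$ by $0$. This moves every point by $o(1)$. The resulting points have norm $1+o(1)$ and nonnegative pairwise inner products, and those coming from $S^0$ lie in the $p$-block. The claims follow.

*Part 2.* The block $b$ vanishes outside $\mathcal D_1\cup\Gamma''$, and $\|b-b'\|\le1+1/N$ for all pairs. The following cases therefore suffice.

- One point is in $\mathcal D_1$, and the other is in $\mathcal D_1$ or on the visible path. Then $b-b'=a-a'$.
- One point is in $\mathcal D_1$, and the other is in $\mathcal D_N\cup\Gamma'$. Then $\|p-p'\|\ge\|s_1\|$, because $\langle s_1,s_N\rangle<0$.
- One point is in $\Gamma''$, and the other is in $S^0$. Then $\|p-p'\|\ge1-o(1)$ by Part 1.
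- Both points are in $\Gamma''$. Then (13) applies.
- The points are $(0,a,b)\in\Gamma''$ and $(\kappa_1s_N,\kappa_2v_1,0)\in\Gamma'$. Since $\langle a,v_1\rangle\ge0$, $\kappa_2\le1$ and $\|\kappa\|\ge1$,
$$\|u-u'\|^2\ge(1-\tfrac1N)\big(\|\kappa\|^2-2\kappa_2\langle a,v_1\rangle+\|a\|^2\big)\ge(1-\tfrac1N)\|a-v_1\|^2 .$$
Applying (13) with the endpoint $(0,v_1,0)$ gives $\|b\|\le(1+1/N)\|a-v_1\|$.

*Part 3.* Let $\psi(x)=2\langle w,x\rangle-\|x\|^2$, $\psi_i=\psi(s_i,0,0)$ and $m=\max_{S^0}\psi$. We must show that $\psi\le m$ on $\Gamma_v$. For $0\le\varrho\le1/(2N)$, optimizing over $\|\xi\|=\varrho$ in the two polytopes gives
$$m\ge\psi_i,\qquad m\ge\psi_N+2\varrho\|w_a\|-\varrho^2,\qquad m\ge\psi_1+2\varrho\|w_a+w_b\|-2\varrho^2.\tag{14}$$

First let $x=(\kappa_1s_N,\kappa_2v_1,0)\in\Gamma'$. Give each vertex the weight $\omega_i=(1-\kappa_1)/N$, and add $\kappa_1$ to $\omega_N$. Then $\sum\omega_is_i=\kappa_1s_N$ and $1/N\le\omega_N\le1$. Since $\|x\|^2\ge1-1/N+\kappa_2^2/N$,
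$$\psi(x)\le\sum_i\omega_i\psi_i+2\tau\kappa_2\|w_a\|-\frac{\kappa_2^2}N .$$
Average (14) with these weights, using the second inequality for $i=N$ with $\varrho=\kappa_2/(2N)$. This gives
$$m\ge\sum_i\omega_i\psi_i+\frac{\kappa_2\|w_a\|}{N^2}-\frac{\kappa_2^2}{4N^2}\ge\psi(x).$$

Now let $x\in\Gamma''$, and put $Y=\|w_a\|+\|w_a+w_b\|$. By (13),
$$\psi(x)\le4\tau\|w_a\|+2\tau\|w_b\|-1+\tfrac1{2N}\le\tfrac Y{N^2}-1+\tfrac1{2N}.$$
Average (14) uniformly, using both polytopes with $\varrho=1/(2N)$. This gives
$$m\ge-1+\tfrac1N+\tfrac Y{N^2}-\tfrac3{4N^3}\ge\psi(x).\qquad\square$$

We next scale the construction to fit the given parameters.

**Lemma 3.** *There are $N$, a rational scaling $M(u,b)=(Ru,rb)$, and a loss $F(x)=\frac12\|Ax\|^2$ with $A$ rational and diagonal, such that the following hold for all $D$ and $v$. The number $N$ and the diagonal values of $M$ and $A$ do not depend on $D$ or $v$.*

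1. *The loss $F$ and the set $S=MS_v$ satisfy the RSC/RSS, gradient and diameter conditions of Definition 1.*
2. *If $w$ misses $v$, any nearest point to $w$ in $MS^0$ is an $\varepsilon$-approximate projection of $w$ onto $S$.*
3. *A point that misses $v$ does not beat the floor.*

**Proof.** Define
$$W_1=\min\{W,\Delta^2/2\},\qquad h_1=\sqrt{W_1-\varepsilon},\qquad\nu_1=\lambda-c\varepsilon/h_1^2 .$$
The assumption on $\Delta$ gives $0<h_1\le h$ and $h_1^2\ge c\varepsilon/\lambda$. So $0\le\nu_1\le\lambda$. The function $t\mapsto\lambda t-c\varepsilon/t$ is increasing and equals $\gamma$ at $h$, so $\nu_1h_1\le\gamma$. Direct substitution gives
$$(\alpha-\nu_1)h_1^2=cW_1,\qquad\beta W_1-\nu_1h_1^2=2E_\Delta .$$

Take $(R,r)=t(\sqrt{W_1},h_1)$ with $t<1$ close to $1$. Then take $\beta'=\beta$, and $\nu'\in(\nu_1,\alpha)$ close to $\nu_1$. This gives $0\le R^2-r^2\le\varepsilon$ and the strict inequalities
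$$(\alpha-\nu')r^2<(\beta'-\alpha)R^2,\qquad\nu'r<\gamma,\qquad2R^2<\Delta^2,\tag{15}$$
$$\beta'R^2-\nu'r^2>2(1-\delta)E_\Delta,\qquad r>(1-\delta)h_1.\tag{16}$$
A small perturbation makes $R,r,\sqrt{\beta'},\sqrt{\nu'}$ rational while preserving these conditions and $\beta'\le\beta$. When $\varepsilon=0$ we keep $R=r$. Define
$$F(u,b)=\tfrac{\beta'}2\|u\|^2+\tfrac{\nu'}2\|b\|^2,$$
and let $N$ be large.

*Part 1.* RSS is immediate. RSC between $Mx$ and $Mx'$ is the inequality
$$(\alpha-\nu')r^2\|b-b'\|^2\le(\beta'-\alpha)R^2\|u-u'\|^2,$$
which follows from (15) and Lemma 2. The diameter is at most $R(\sqrt2+o(1))<\Delta$.

The endpoint of the hidden path has loss $\nu'r^2/2$, whereas $F\ge\beta'R^2/2-o(1)$ on $MS^0$. So every minimizer has the form $x^*=M(u,\omega v_1)$ with $(u,\omega v_1)\in\Gamma_v$. Comparing it with the endpoint gives
$$(\beta'R^2-\nu'r^2)\|u\|^2\le\nu'r^2(1-\|u\|^2-\omega^2)\le o(1).$$
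Hence $\|u\|=o(1)$ and $\omega=1-o(1)$. It follows that $\|\nabla F(x^*)\|\le\nu'r+o(1)<\gamma$.

*Part 2.* The point $Mw/R^2$ also misses $v$. Let $\psi$ be its score function from the proof of Lemma 2. Then
$$\|w-Mx\|^2=\|w\|^2-R^2\psi(x)-(R^2-r^2)\|b\|^2 .$$
On $S_v$ we have $0\le(R^2-r^2)\|b\|^2\le\varepsilon$, and $\psi$ attains its maximum on $S^0$. This proves the claim.

*Part 3.* If $Mx\in S$ misses $v$, then either $x\in S^0$ or $b=0$. In both cases $\|u\|\ge1-o(1)$. By (16),
$$e(Mx)\ge\tfrac12(\beta'R^2-\nu'r^2)-o(1)>(1-\delta)E_\Delta .$$
Any point $w$ that misses $v$ also satisfies
$$\|w-x^*\|\ge\|w_b-r\omega v_1\|\ge r\omega\sqrt{1-\tau^2}>(1-\delta)h_1 .$$
Finally, $h_1=h$ when $\Delta^2\ge2W$. $\square$

**Proof of Theorem 3.** *The network.* Points on the visible and hidden paths have the form $(p,a_1v_1+a_2v_2,a_3v_1)$ with $a_i\in[0,1]$. Choose a continuous piecewise linear parametrization $t\mapsto(p,a_1,a_2,a_3)(t)$, independent of $v$, that

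- rests at $(s_1,0,0,0)$ for $t\le0$;
- traces the visible path on $[0,1]$;
- rests at $(s_N,0,0,0)$ on $[1,3]$;
- traces the hidden path on $[3,4]$.

The latent vector is $(t,\zeta,z)$, with $t\in\mathbb R$ and $\zeta\in\mathbb R^J$. Let $\xi(\varrho)$ be the result of clipping each coordinate of $\zeta$ to $[-\varrho,\varrho]$ and applying $Z/N$. Given a gate $g(z)\in[0,1]$, put
$$t'=\min\{t,3+g(z)\},\qquad\xi_1=\xi\big(\min\{1,(-t)_+\}\big),\qquad\xi_N=\xi\big((1-|t-2|)_+\big),$$
and define
$$G(t,\zeta,z)=M\big(p(t'),\ \xi_1+\xi_N+a_1(t')v_1+a_2(t')v_2,\ \xi_1+a_3(t')v_1\big).\tag{17}$$
If $g$ attains the value $1$, the range of $G$ is exactly $MS_v$. Wherever $g=0$, the output does not depend on $v$.

For $\sigma\in\{\pm1\}^D$, take
$$v=\sigma/\sqrt D,\qquad g(z)=\Big(1-\sum_{i=1}^D(2-\sigma_iz_i)_+\Big)_+ .$$
Then $g(2\sigma)=1$, and $g$ vanishes near $z$ unless $z$ has sign pattern $\sigma$. Formula (17) is a ReLU network of constant depth, with width and input dimension $O(D)$. Choose $D=\Theta(k)$ and add unused inputs if necessary.

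If $w$ misses $v$, let $P_G(w)$ be a nearest point of $MS^0$, selected by a rule independent of $v$. Otherwise let it be a nearest point of $MS_v$. By Lemma 3 the instance is admissible.

*The query bound.* Fix the random bits of the algorithm. Run it with $g\equiv0$ and with projections onto $MS^0$, stopping after $T$ queries. The queries and output of this run do not depend on $\sigma$.

For uniform $\sigma$, Hoeffding's inequality shows that a fixed point fails to miss $v$ with probability at most $6e^{-\tau^2D/2}$. A fixed $z$ has sign pattern $\sigma$ with probability at most $2^{-D}$, which is smaller.

So, except with probability $6(T+1)e^{-\tau^2D/2}$, the real run agrees with this one and its output misses $v$. By Lemma 3 that output does not beat the floor. $\square$

Appending zero outputs to $G$ and zero columns to $A$ preserves the argument. The hard problems can therefore be taken underdetermined, with $k\ll n$.

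### 3.3 Contribution III: Hardness when the weights are known

The weights in Theorem 3 reveal $v$. We now hide $v$ computationally while keeping projection easy.

**Theorem 4.** *There is a family of admissible instances, each given by a rational ReLU network, a rational least-squares loss, and a program computing $P_G$ within a fixed polynomial time bound, with the following property. If a randomized polynomial-time algorithm receives all three and beats the floor with probability at least $1/2$ on every instance, then $\mathrm{NP}=\mathrm{RP}$. For $\varepsilon=0$, the programs compute exact projections.*

**Proof.** Consider a Boolean formula on $\ell$ variables with exactly one solution $y^*$.

*Encoding.* Let $Q$ be the least power of $4$ with $Q\ge256\ell/\tau^6$, and put $D=Q^2$. View $y\in\{0,1\}^\ell$ as the coefficients of a polynomial $f_y$ over $\mathbb F_Q$. Define the rational unit vector
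$$v(y)=Q^{-1/2}\sum_{i\in\mathbb F_Q}\mathbf e_{(i,f_y(i))}.$$
We use Lemma 3 with $v=v(y^*)$ and the explicit matrix $Z$ from Fact 1.

*Decoding.* Given a nonzero $\xi\in\mathbb Q^D$, we can list in polynomial time all $y$ with $|\langle\xi,v(y)\rangle|>\tau\|\xi\|$. To do so, call a coordinate heavy if its magnitude is at least $\tau\|\xi\|/(2\sqrt Q)$. There are at most $4Q/\tau^2$ heavy coordinates.

The other coordinates contribute at most $\tau\|\xi\|/2$ to the inner product. By Cauchy–Schwarz, the graph of $f_y$ must then contain more than $\tau^2Q/4$ heavy coordinates. Since $\tau^2Q/4>\sqrt{4\ell Q/\tau^2}$, Fact 2 applies.

Thus any point that does not miss $v$ reveals $y^*$ in polynomial time. We decode its three relevant blocks of length $D$ and test each candidate in the formula.

*The projector.* Apply this procedure to the query. If it finds $y^*$, project onto $MS_v$. Otherwise the query misses $v$, and we project onto $MS^0$, which is valid by Lemma 3.

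Each of these sets is a union of constantly many segments and two affine images of a cube. By Fact 4 the projection takes polynomial time. The program is written from the formula alone.

*The network.* We must build (17) without knowing $y^*$. For $z\in\mathbb R^\ell$, let $y_i$ be $z_i$ clipped to $[0,1]$. Evaluate Boolean circuits on $y$ using $\min$, $\max$ and $1-(\cdot)$. These operations are ReLU-computable, preserve $[0,1]$, and are exact on Boolean inputs.

Let $C(y)$ be the resulting value of the formula. Let $B_j(y)$ be the value of a polynomial-size circuit for the $j$th bit of $\sqrt Q\,v(y)$. Use the gate
$$g(z)=\min\Big\{C(y),\ \min_i(|z_i|-1)_+\Big\}.$$
In (17), replace the $j$th coordinate of each product $a_i(t')v$ by $Q^{-1/2}\min\{a_i(t'),B_j(y)\}$.

If $g(z)>0$, then $y$ is Boolean and satisfies the formula. So $y=y^*$, and the replacement is exact. If $g(z)=0$, then $a_i(t')=0$, and the replacement is again exact. Also $g(4y^*-2\cdot\mathbf 1)=1$. The network therefore has range $MS_v$, and it is constructed in polynomial time.

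*The reduction.* By Lemma 3, an output that beats the floor does not miss $v$. Decoding that output gives $y^*$. Fact 3 completes the proof. $\square$

### 3.4 Contribution IV: Limits of PGD and of linear convergence

In this section $\varepsilon=0$ and $\Delta=\infty$, so $h=\gamma/\lambda$ and $E=ch^2$.

**Theorem 5.**

1. *For every $\delta>0$ there is an admissible instance on which PGD, started at $0$ with any step sizes in $(0,1/\beta]$, has $e(x_t)\ge(2-\delta)E$ for all $t\ge1$. There is another on which PGD, started at $0$ with arbitrary step sizes, has $e(x_t)\ge(\frac32-\delta)E$ for all $t\ge1$.*
2. *For every $T\ge1$ there is a generator with range of diameter $O(h\sqrt T)$ and the following property. Consider a randomized algorithm that knows $G$, evaluates $(F,\nabla F)$ at $T$ points, and returns $\hat x\in S$. For some admissible loss, with probability at least $1/2$,*
$$e(\hat x)\ge\Big(1+\frac1{4T+4}\Big)E.$$

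*The generators are ReLU networks with one input and one hidden layer.*

**Proof.** *The range.* For $N\ge2$, let $s_1,\dots,s_N\in\mathbb R^{N-1}$ form a centered regular simplex with $\|s_i\|=\rho$. Its squared side length is $\Sigma=2\rho^2N/(N-1)$. Fix $\Lambda\ge3$ and put $\ell=\sqrt{\Lambda\Sigma}$. Write points of $\mathbb R^N$ as $(p,y)$, and set $b=1-y/\ell$.

Let $S$ consist of the *teeth* $\{s_i\}\times[0,\ell]$ and the *spine* $\bigcup_i[0,s_i]\times\{\ell\}$. The *tips* $(s_i,0)$ have $b=1$, and the spine has $b=0$. This tree is the image of a piecewise linear curve, so it is the range of a network of the stated form.

*The losses.* Fix $j$, and define
$$\sigma(p)=\frac{2\langle s_j,s_j-p\rangle}\Sigma,\qquad g(b)=2b-\frac{b^2}\Lambda .$$
Then $\sigma(s_j)=0$, and $\sigma(s_i)=1$ for $i\ne j$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,3/2]$ and to $0$ on $[2,\infty)$. Put $\varphi_j=0$ for $b\le0$, and
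$$\varphi_j=\chi(b)\,\chi\Big(\frac{8\|p-s_j\|}{\rho b}\Big)\big(b^2-g(b)\sigma(p)\big)\qquad\text{for }b>0 .$$
On its support, $\|p-s_j\|\le\rho b/4\le\rho/2$. Hence $\varphi_j=O(b^2)$ and $\nabla\varphi_j=O(b)$ as $b\downarrow0$, so $\varphi_j$ is continuously differentiable. The supports of the $\varphi_j$ are disjoint, and the $j$th meets $S$ only in tooth $j$. Define
$$F_j(x)=\tfrac\beta2\|x\|^2-\tfrac{c\Sigma}2\varphi_j(x).$$

*RSC/RSS.* Let $\mathcal R=\varphi_j(x')-\varphi_j(x)-\langle\nabla\varphi_j(x),x'-x\rangle$. We need
$$0\le\mathcal R\le\|p-p'\|^2/\Sigma+\Lambda(b-b')^2\qquad(x,x'\in S).$$
There are five cases.

- Neither point is on tooth $j$. Then $\mathcal R=0$.
- Both are on tooth $j$. Then $\mathcal R=(b-b')^2$.
- Only $x'$ is on tooth $j$. Then $\mathcal R=b'^2\le1$, and either $\|p-p'\|^2=\Sigma$ or $b=0$.
- The point $x$ is on tooth $j$, and $x'$ is on another tooth. Then $\mathcal R=(1-1/\Lambda)b^2+2b(1-b')\ge0$, and
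$$\mathcal R=(2b-b^2)+2b(b-b')-b^2/\Lambda\le1+\Lambda(b-b')^2 .$$
- The point $x$ is on tooth $j$, and $x'$ is on the spine. Then $\mathcal R=b^2+g(b)\sigma(p')\ge0$. Cauchy–Schwarz gives $\sigma(p')^2\le2\|p-p'\|^2/\Sigma$, so
$$\mathcal R\le3b^2+\tfrac12\sigma(p')^2\le\Lambda b^2+\|p-p'\|^2/\Sigma .$$

*The minimizer.* The tip $x^*=(s_j,0)$ minimizes $\|x\|$ and maximizes $\varphi_j$ on $S$. It therefore minimizes $F_j$, and
$$\nabla F_j(x^*)=\big((\lambda+c/\Lambda)s_j,\ c\sqrt{\Sigma/\Lambda}\big).$$
Choose $\rho$ so that this vector has norm $\gamma$. Since $\Sigma\le4\rho^2$, we have $h^2/(1+C/\Lambda)\le\rho^2\le h^2$ for a constant $C=C(\alpha,\beta)\ge1$. Every $x\in S$ outside tooth $j$ satisfies
$$e(x)\ge\frac{c\Sigma}2\ge\frac N{N-1}\cdot\frac E{1+C/\Lambda}.\tag{18}$$

*Part 1.* A query $(w,0)$ always has a tip among its nearest points. Indeed, if $p=\sum\omega_is_i$ is a convex combination, then
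$$\sum_i\omega_i\|s_i-w\|^2\le\|p-w\|^2+\rho^2,$$
and $\rho<\ell$, so the spine is never closer.

Take $j=N$. At $0$, and at every tip other than the $j$th, we have $\nabla F_j(x)=\beta x$. The first query is $0$, and the oracle returns tip $1$. From a tip $i\ne j$, PGD with step size $\eta$ queries $(1-\eta\beta)(s_i,0)$.

For $N=2$ and $\eta\le1/\beta$, tip $1$ remains a nearest point. For $N=3$, every real multiple of $(s_1,0)$ or $(s_2,0)$ has tip $1$ or tip $2$ as a nearest point. An exact oracle that breaks ties toward the tip of smallest index therefore keeps PGD off tooth $j$. Now take $\Lambda$ large in (18).

*Part 2.* Take $N=2T+2$ and $\Lambda=2CN$. Then (18) is at least $(1+\frac1{2N})E$, and the diameter is $O(h\sqrt T)$.

Fix the random bits, and run the algorithm on the loss $\frac\beta2\|x\|^2$. Its queries meet at most $T$ of the supports, and its output lies on at most one tooth. So for at least $N/2$ indices $j$, the run on $F_j$ is identical and ends outside tooth $j$. Averaging over the random bits gives one $j$ for which this happens with probability at least $1/2$. $\square$

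Every tip in this construction has error at most $2E$, so a starting point of the quality used in Theorem 1 is freely available. Theorems 1 and 5 together give the rate $\Theta(1/T)$ for fixed $\alpha$ and $\beta$.

## 4 Discussion

Formula (2) has a simple reading when $\varepsilon=0$ and $\Delta=\infty$. Suppose a loss is $a$-strongly convex and $\beta$-smooth on all of $\mathbb R^n$. Projecting its unconstrained minimizer gives error at most $(\beta-a)\gamma^2/(2a^2)$. Our floor is this expression at $a=2\alpha-\beta$. In this sense, restricting the assumptions to $S$ costs exactly $\beta-\alpha$ in the convexity constant.

Statistical applications often use the weaker condition $\langle\nabla F(x^*),x^*-x\rangle\le\gamma'\|x-x^*\|$ for $x\in S$. For $\varepsilon=0$ and $\Delta=\infty$, our results settle this version too. Corollary 1 uses only the weaker condition, so PGD reaches $2c\gamma'^2/\lambda^2$. By Lemma 2, the hard instances satisfy it with $\gamma'=(1+o(1))\gamma/\sqrt2$. So plain PGD attains the optimal floor in terms of $\gamma'$, although it can lose a factor of two in terms of $\gamma$.

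Some questions remain open:

- We have not determined the objective floor when $\Delta^2<2\alpha\varepsilon/\lambda$, or the reconstruction floor when $\Delta^2<2W$.
- The factor $\beta^2/\lambda^2$ in Theorem 1 and the rate in Theorem 2 are not claimed to be optimal.
- The $1/T$ lower bound uses a loss accessed through an oracle. A known quadratic loss may allow faster convergence to the same floor.
- Our lower bounds are worst-case. It would be useful to know which properties of trained generators exclude the configuration of Section 1.3.
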